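\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textsc{Pure Saddle Points and \\ Knockout Tournaments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract} Duersch, Oechssler, and Schipper proved that a finite symmetric two-player zero-sum game has a pure saddle point whenever it is quasiconcave. We give a proof that consists of one rule and one inequality. Let the lowest and the highest action play each other, discard the loser (either one in a tie), and repeat. The survivor lies between each discarded action and the action that knocked it out, so by quasiconcavity it loses to none of them. With $m$ actions, this finds a saddle point from the signs of $m-1$ payoffs. For finite symmetric two-player games, the argument also yields a finite population evolutionary stable strategy if relative payoffs are quasiconcave, and a pure Nash equilibrium if the game is quasiconcave and pairwise solvable.

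\noindent \textbf{JEL-Classifications: } C72, C73.
\end{abstract}

\thispagestyle{empty}

\newpage \setcounter{page}{1}\setlength{\baselineskip}{1.5em}

\section{Introduction}

In a finite zero-sum game, optimal play may require randomization. Which restrictions on payoffs make randomization unnecessary? Shapley (1964) found that it is enough for all 2x2 submatrices to have pure saddle points. Radzik (1991) studied matrices with quasiconcave columns and quasiconvex rows, for which an additional condition on submatrices is needed. Duersch, Oechssler, and Schipper (2010, Theorem 2; see also 2012) discovered that in a finite \emph{symmetric} two-player zero-sum game, quasiconcavity alone suffices.

Their 2010 proof adds one action at a time and keeps track of the largest symmetric saddle point. The induction step has three cases. Two of them take five numbered steps each, and the last ends with two subcases that are refuted separately. The proof also relies on the interchangeability of saddle points.

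In this note we prove the same theorem by a knockout tournament in which the two \emph{extreme} actions among those remaining always meet. Every other remaining action lies between the two contestants. By quasiconcavity, a single match therefore shows that its loser beats none of the remaining actions. The proof applies quasiconcavity once, needs no separate analysis of ties, and uses no outside result. It never has to compare or update saddle points of smaller games.

The theorem has been extended in several directions. Ismail (2014) weakened its hypothesis to ``sign-quasiconcavity''; see also Ismail and Peeters (2025). Iimura and Watanabe (2016) treated finite symmetric quasiconcave games that are weakly unilaterally competitive. The closest work is Iimura, Maruta, and Watanabe (2016) on pairwise solvable games, a class that contains the symmetric zero-sum games. Under a quasiconcavity condition, they characterize the existence of equilibrium in order-theoretic terms and show that, in finite games, an iterated elimination of weakly dominated actions leads to the set of equilibria. Our tournament also eliminates actions, but it involves no test of dominance and reads only one payoff per round.\footnote{The comparison of proofs above refers to the 2010 text of Duersch, Oechssler, and Schipper. The later papers are cited for their stated results; we have not examined their proofs.} The device of voting on extreme alternatives first is familiar from sequential voting with single-peaked preferences (see Kleiner and Moldovanu, 2017). The contribution of this note is the proof; the existence results themselves are known.

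Section 2 contains the proof. Section 3 carries it over to two classes of games that need not be zero-sum.

\section{Existence in Quasiconcave Symmetric Zero-Sum Games}

Let $X = \{1, \ldots, m\}$, $m \geq 1$, be the set of actions of each of two players, and let $\pi(x, y) \in \mathbb{R}$ be the payoff from playing $x$ against $y$. We view $\pi$ as a matrix with rows $x$ and columns $y$. In this section the symmetric game $(X, \pi)$ is zero-sum, so that $\pi(x, y) = -\pi(y, x)$ for all $x, y \in X$. In particular, $\pi(y, y) = 0$. We say that $x$ loses to $y$ if $\pi(x, y) < 0$, and that they tie if $\pi(x, y) = 0$.

\begin{defin}[Pure Saddle Point] A pair $(x, y)$ is a pure saddle point if $\pi(x', y) \leq \pi(x, y) \leq \pi(x, y')$ for all $x', y' \in X$.
\end{defin}

\begin{rem}\label{row} If row $k$ is nonnegative, then $(k, k)$ is a pure saddle point. Conversely, if $(x, y)$ is a pure saddle point, then row $x$ is nonnegative.
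\end{rem}

\noindent \textsc{Proof. } If row $k$ is nonnegative, then column $k$ is nonpositive, and the two meet in $\pi(k, k) = 0$. If $(x, y)$ is a pure saddle point, then $\pi(x, y') \geq \pi(x, y) \geq \pi(y, y) = 0$ for all $y'$. \hfill $\Box$\\

Thus a pure saddle point fails to exist exactly when every column has a positive entry. This is the characterization by ``generalized rock-paper-scissors matrices'' in Duersch, Oechssler, and Schipper (2010, Theorem 1). We need only the first half of the remark.

\begin{defin}[Quasiconcave]\label{qc} The game $(X, \pi)$ is quasiconcave if every column $y$ has a peak $p \in X$, possibly depending on $y$, such that
\begin{equation*}
\pi(1, y) \leq \cdots \leq \pi(p, y) \geq \cdots \geq \pi(m, y).
\end{equation*}
\end{defin}

Throughout, ``between'' includes the endpoints. In a quasiconcave game,
\begin{equation}\label{between}
\pi(x, y) \geq \min\{\pi(x', y), \pi(x'', y)\} \quad \mbox{whenever $x$ lies between $x'$ and $x''$.}
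\end{equation}
Indeed, compare $x$ with the lower of $x'$ and $x''$ if $x \leq p$, and with the higher one otherwise.

\begin{theo}[Duersch, Oechssler, and Schipper, 2010]\label{existence} If a finite symmetric two-player zero-sum game is quasiconcave, then it has a pure saddle point.
\end{theo}

\noindent \textsc{Proof. } As long as two or more actions remain, let the lowest and the highest of them play each other, and discard the loser (either one if they tie). Let $k$ be the survivor.

Each $y \neq k$ was discarded in a match against some $w$ with $\pi(w, y) \geq 0$. Since $k$ was still present at that time, it lies between $w$ and $y$. By~(\ref{between}),
\begin{equation*}
\pi(k, y) \geq \min\{\pi(w, y), \pi(y, y)\} = 0.
\end{equation*}
So row $k$ is nonnegative, and $(k, k)$ is a pure saddle point. \hfill $\Box$\\

The tournament has $m - 1$ matches, and only the sign of the payoff in each match is consulted. Moreover, inequality~(\ref{between}) is used only with one endpoint on the diagonal. Hence the same proof gives slightly more.

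\begin{rem}\label{weak} In a finite symmetric two-player zero-sum game, the survivor's row is nonnegative provided that, for all $w, y \in X$,
\begin{equation}\label{diagonal}
\pi(w, y) \geq 0 \quad \mbox{implies} \quad \pi(x, y) \geq 0 \mbox{ for all $x$ between $w$ and $y$.}
\end{equation}
\end{rem}

The following example illustrates the proof and shows that the choice of contestants matters.

\begin{ex} Both of the following symmetric zero-sum games are quasiconcave.
\begin{equation*}
\left(\begin{array}{rrrr}
0 & -1 & -2 & 1 \\
1 & 0 & -1 & 2 \\
2 & 1 & 0 & 1 \\
-1 & -2 & -1 & 0
\end{array}\right)
\qquad \qquad
\left(\begin{array}{rrr}
0 & 0 & -1 \\
0 & 0 & 0 \\
1 & 0 & 0
\end{array}\right)
\end{equation*}
On the left, action $1$ knocks out $4$, and then $3$ knocks out $1$ and $2$. The survivor $3$ never meets $4$. It cannot lose to $4$ because it lies between $1$ and $4$.

On the right, suppose that neighbors were matched instead of extremes. We could then discard $3$ after its tie with $2$, and $2$ after its tie with $1$. The survivor would be $1$, which loses to $3$. Matching the extremes removes $1$ in the first round.
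\end{ex}

\section{Applications to Non-Zero-Sum Games}

We now drop the assumption $\pi(x, y) = -\pi(y, x)$. Definition~\ref{qc} and inequality~(\ref{between}) do not depend on it.

\subsection{Relative Payoff Games}

Duersch, Oechssler, and Schipper (2010) apply their theorem to the relative payoff $\Delta(x, y) = \pi(x, y) - \pi(y, x)$ and to the following notion of Schaffer (1988).

\begin{defin}[fESS] An action $k$ is a finite population evolutionary stable strategy (fESS) of $(X, \pi)$ if $\Delta(k, y) \geq 0$ for all $y \in X$.
\end{defin}

\begin{cor}\label{fess} A finite symmetric two-player game $(X, \pi)$ has a fESS if
\begin{itemize}
\item[(i)] $(X, \Delta)$ is quasiconcave, or
\item[(ii)] $X \subset \mathbb{R}$, and $\pi$ is the restriction of a function on $\mathbb{R} \times \mathbb{R}$ that is concave in the first variable and convex in the second.
\end{itemize}
In both cases, the survivor of the tournament played with payoffs $\Delta$ is a fESS.
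\end{cor}

\noindent \textsc{Proof. } The game $(X, \Delta)$ is symmetric and zero-sum. Under (i), the proof of Theorem~\ref{existence} shows that the survivor's row of $\Delta$ is nonnegative. Under (ii), each $\Delta(\cdot, y)$ is the restriction of a concave function, so (i) holds when $X$ is listed in increasing order. \hfill $\Box$\\

Part (i) is Corollary 4 of the 2010 paper. Corollary 5 of that paper states part (ii) for finite subsets of a Euclidean space of any dimension. However, the restriction to dimension one is needed.

\begin{ex} On $\mathbb{R}^2 \times \mathbb{R}^2$, let $\pi(x, y) = x_2 y_1 - x_1 y_2$. This function is linear in each argument, and $\Delta = 2\pi$. Restrict the players to $R = (1, 0)$, $P = (0, 1)$, and $S = (-1, -1)$. Then $\pi(P, R) = \pi(S, P) = \pi(R, S) = 1$. This is rock-paper-scissors, which has no fESS.
\end{ex}

\subsection{Pairwise Solvable Games}

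Iimura, Maruta, and Watanabe (2016) consider symmetric games in which every restriction to two actions has a nonempty and interchangeable set of equilibria. In terms of payoffs, the requirement is as follows.

\begin{defin}[Pairwise Solvable] A symmetric two-player game $(X, \pi)$ is pairwise solvable if for all $x, y \in X$,
\begin{equation*}
\sgn\big(\pi(x, y) - \pi(y, y)\big) = \sgn\big(\pi(x, x) - \pi(y, x)\big).
\end{equation*}
\end{defin}

For finite quasiconcave games, their existence result also follows from the tournament.

\begin{cor} Every finite quasiconcave pairwise solvable game has a symmetric pure Nash equilibrium.
\end{cor}

\noindent \textsc{Proof. } Put $\sigma(x, y) = \sgn(\pi(x, y) - \pi(y, y))$. Pairwise solvability says that $\sigma(x, y) = -\sigma(y, x)$. If $\pi(w, y) \geq \pi(y, y)$, then~(\ref{between}) gives $\pi(x, y) \geq \pi(y, y)$ for all $x$ between $w$ and $y$. Hence $\sigma$ satisfies~(\ref{diagonal}). By Remark~\ref{weak}, some row $k$ of $\sigma$ is nonnegative, so column $k$ of $\sigma$ is nonpositive. That is, $\pi(y, k) \leq \pi(k, k)$ for all $y \in X$, and $(k, k)$ is a Nash equilibrium. \hfill $\Box$

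\end{document}
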